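\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Proof of Existence and Regularity\\
for the Dead Oil Isotherm Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Sidi Ammi and Torres on the
existence and regularity of optimal solutions for the two-dimensional
dead oil isotherm system. The system is assumed uniformly parabolic
with bounded Lipschitz coefficients, as the original argument also
requires. Apart from the scalar De Giorgi--Nash theorem, the only
parabolic estimates we use are $L^2$ energy estimates, which are
proved here.
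\end{abstract}


\section{Introduction}

Let $\Omega\subset\mathbb{R}^2$ be a smooth bounded domain,
$Q_T=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$.
This note concerns the dead oil isotherm system
\begin{equation}\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
  &\text{in } Q_T,\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f &\text{in } Q_T,\\
u=p=0 &\text{on } \Sigma,\\
u|_{t=0}=u_0,\quad p|_{t=0}=p_0 .
\end{cases}
\end{equation}
It describes oil displaced by water in a porous medium: $u$ is the
reduced oil saturation, $p$ is the global pressure, and the source $f$
is the control. Given targets $U,P$ and numbers $1<q_0<2$,
$\beta_1,\beta_2>0$, one minimizes
\begin{equation}\label{J}
J(u,p,f)=\frac12\|u-U\|_{2,Q_T}^2+\frac12\|p-P\|_{2,Q_T}^2
+\frac{\beta_1}{2}\|f\|_{2q_0,Q_T}^{2q_0}
+\frac{\beta_2}{2}\|\partial_t f\|_{2,Q_T}^2 .
\end{equation}

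For the model we refer to \cite{GM}, and for a related control problem
to \cite{LS}. Existence and regularity of minimizers are Theorems 3.1
and 4.1 of Sidi Ammi and Torres \cite{ST}, who used them in \cite{ST2}
to derive optimality conditions. Besides the De Giorgi--Nash theorem,
their argument uses a higher integrability theorem of Meyers type, an
interpolation inequality localized by a covering, an $L^4$ gradient
estimate taken from \cite{KS}, and parabolic $W^{2,1}_q$ theory. It
also differentiates the system in time. System \eqref{P} has a
triangular diffusion matrix. For such systems one usually proves
H\"older continuity of one component, then of the other, and then
appeals to Amann's continuation theory; see \cite{Am,LN,Le}, and
\cite{Tan} for interior regularity of weak solutions.

Of these tools we keep only the De Giorgi--Nash theorem for one linear
equation. The main point is that the pressure equation by itself makes
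the coupling term $|\nabla p||\nabla u|$ a term of lower order: for
\emph{every} function $w$, it bounds $|\nabla p||\nabla w|$ in $L^2$ by
a small multiple of the $W^{2,1}_2$ norm of $w$ plus a multiple of the
$L^2$ norm of $\nabla w$ (Lemma~\ref{key}). This takes a single test
function, and it produces strong solutions with no continuity estimate
for $u$. One $L^2$ stability estimate then gives both uniqueness and
regularity in time.

We obtain all the conclusions of the two theorems of \cite{ST}. We also
show that each control has exactly one state, so that the admissible
set is not empty, and the regularity holds for every triple of finite
cost. We assume that $\varphi'$ is bounded below by a positive constant
and that $g,g'$ are bounded. These conditions are used in \cite{ST} but
not listed there, and under the printed hypotheses alone the regularity
theorem is false (Remark~\ref{hyp}).

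The individual devices are classical. Testing an equation with a small
oscillation of its solution times a weight goes back to Ladyzhenskaya
and Ural'tseva \cite{LU,LSU}. The substitution $v=\varphi(u)$ is
Kirchhoff's. The stability estimate follows the uniqueness proof for
the plane Navier--Stokes equations \cite{Lions}, and comparison with
time translates is standard for nonlinear semigroups \cite{Br}. Our
contribution is the form of Lemma~\ref{key} and the reduction of the
problem to it.

Section~\ref{sec2} contains the hypotheses and two linear lemmas.
Existence is proved in Section~\ref{sec3} and regularity in
Section~\ref{sec4}.


\section{Notation and Functional Spaces}\label{sec2}

The functions $g,d$ are of class $C^1$ and $\varphi$ is twice
differentiable. We normalize $\varphi(0)=0$ and assume:
\begin{description}
\item[(H1)] $d$ and $\varphi'$ take values in $[c_1,c_2]$, where
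$c_1>0$, and $|g|,|g'|,|d'|,|\varphi''|\le c_3$ on $\mathbb{R}$.
\item[(H2)] $u_0,p_0\in C^2(\bar\Omega)$ vanish on $\partial\Omega$,
and $U,P\in L^2(Q_T)$.
\end{description}

We write $\|\cdot\|_{r,D}$ for the norm of $L^r(D)$, and $H^1_0$,
$H^k$ for the usual Sobolev spaces on $\Omega$. The space
$W_r^{1,0}(Q_T)$ is defined by $z,\nabla z\in L^r(Q_T)$, and
$W_r^{2,1}(Q_T)$ by $z,\nabla z,\nabla^2z,\partial_tz\in L^r(Q_T)$. Put
\begin{gather*}
V=\{z\in L^2(0,T;H_0^1):\ \partial_tz\in L^2(0,T;H^{-1})\},\\
X=\{z\in W_2^{2,1}(Q_T):\ z|_\Sigma=0\}.
\end{gather*}
Recall that $W_2^{2,1}(Q_T)$ embeds in $C([0,T];H^1)$ and contains
$C^\infty(\bar Q_T)$ as a dense subspace. On it we use the seminorms
$N_\tau$, $0<\tau\le T$, given by
\[
N_\tau(z)^2=\sup_{t\le\tau}\|\nabla z(t)\|_{2,\Omega}^2
+\|\nabla^2z\|_{2,Q_\tau}^2+\|\partial_tz\|_{2,Q_\tau}^2 .
\]
Constants never depend on $\tau$. We need Ladyzhenskaya's inequality
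and the regularity estimate for the Laplacian
\cite[Theorem 9.15, Lemma 9.17]{GT}:
\begin{align}
\|z\|_{4,\Omega}^2&\le c\|z\|_{2,\Omega}\|z\|_{H^1}
&&(z\in H^1),\label{lad}\\
\|z\|_{W_r^2(\Omega)}&\le c\|\Delta z\|_{r,\Omega}
&&(z\in H_0^1,\ \Delta z\in L^r(\Omega),\ 2\le r<\infty).\label{ell}
\end{align}
Applied to $\nabla z$, the first one gives
\begin{equation}\label{L4}
\|\nabla z\|_{4,Q_\tau}\le cN_\tau(z).
\end{equation}

In the next two lemmas, $a:Q_T\to[c_1,c_2]$ is any measurable function.

\begin{lemma}[De Giorgi--Nash; {\cite[Ch.~III, Theorems 7.1 and 10.1]{LSU}}]
\label{dgn}
Let $\|f\|_{2q_0,Q_T}\le M$, and let $p\in V$ satisfy
\begin{equation}\label{press}
\partial_tp-\dv(a\nabla p)=f,\qquad p(0)=p_0 .
\end{equation}
Then $\|p\|_{C^{\alpha,\alpha/2}(\bar Q_T)}\le C$, where $\alpha>0$ and
$C$ depend only on $\Omega$, $T$, $c_1$, $c_2$, $q_0$, $p_0$ and $M$.
\end{lemma}

\begin{lemma}\label{lin}
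For $b\in L^4(Q_T)^2$, $h\in L^2(Q_T)$ and $z_0\in H_0^1$, the problem
\[
\partial_tz-a\Delta z=b\cdot\nabla z+h,\qquad z(0)=z_0,
\]
has a unique solution $z\in X$. If $b=0$, then
$N_\tau(z)\le c(\|\nabla z_0\|_{2,\Omega}+\|h\|_{2,Q_\tau})$ with
$c=c(\Omega,c_1,c_2)$.
\end{lemma}

\begin{proof}
Multiply by $-\Delta z$. By \eqref{lad} and \eqref{ell}, the term with
$b$ is at most
$c\|b\|_{4,\Omega}\|\nabla z\|_{2,\Omega}^{1/2}
\|\Delta z\|_{2,\Omega}^{3/2}$, so Young's inequality gives
\[
\frac{d}{dt}\|\nabla z\|_{2,\Omega}^2+c_1\|\Delta z\|_{2,\Omega}^2
\le c\|b\|_{4,\Omega}^4\|\nabla z\|_{2,\Omega}^2+c\|h\|_{2,\Omega}^2 .
\]
Gronwall's lemma and \eqref{ell} bound the first two terms of
$N_\tau(z)^2$. The equation and \eqref{L4} then bound the third. This
proves uniqueness and the estimate. The same computation applies to the
Galerkin approximations by Dirichlet eigenfunctions of $\Delta$, and a
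weak limit of these in $X$ is a solution.
\end{proof}


\section{Existence of an Optimal Solution}\label{sec3}

A triple $(u,p,f)\in W_1^{2,1}(Q_T)\times V\times L^2(Q_T)$ is
\emph{admissible} if it satisfies \eqref{P}, the equations being taken
in the sense of distributions. As in \cite{ST}, problem $(P)$ is to
minimize $J$, with values in $[0,\infty]$, over the admissible triples.

\begin{theorem}\label{exist}
Assume (H1) and (H2). For each $f\in L^{2q_0}(Q_T)$ there is exactly
one admissible triple $(u,p,f)$, and $u,p\in X$. Problem $(P)$ has an
optimal solution $(\bar u,\bar p,\bar f)$, and with $q=2$,
\begin{gather*}
\bar u\in W_q^{2,1}(Q_T),\qquad
\bar p\in C([0,T];L^2(\Omega))\cap W_{2q}^{1,0}(Q_T),\\
\partial_t\bar p\in L^2(0,T;H^{-1}),\qquad
\bar f\in L^{2q_0}(Q_T),\qquad \partial_t\bar f\in L^2(Q_T).
\end{gather*}
\end{theorem}

The proof rests on two estimates. The first controls the coupling.

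\begin{lemma}\label{key}
For all $M,\delta>0$ there is a constant $C$ with the following
property. If $p\in X$ solves \eqref{press} with $c_1\le a\le c_2$ and
$\|f\|_{2q_0,Q_T}\le M$, then for all $w\in W_2^{2,1}(Q_T)$ and
$\tau\le T$,
\[
\int_{Q_\tau}|\nabla p|^2|\nabla w|^2
\le\delta N_\tau(w)^2+C\|\nabla w\|_{2,Q_\tau}^2 .
\]
\end{lemma}

\begin{proof}
Let $0<\varepsilon<1$. By Lemma~\ref{dgn} and the Arzel\`a--Ascoli
theorem, the functions $p$ in question form a totally bounded subset of
$C(\bar Q_T)$. Each is a uniform limit of smooth functions vanishing on
$\Sigma$, so finitely many such smooth functions $\pi$ approximate all
of them within $\varepsilon$. Thus
\[
p=\pi+\rho,\qquad |\rho|\le\varepsilon,\qquad \rho|_\Sigma=0,\qquad
|\nabla\pi|+|\partial_t\pi|\le L,
\]
where $L\ge1$ depends on $\varepsilon$ and $M$ but not on $p$.

By density and \eqref{L4} we may take $w$ smooth. Testing \eqref{press}
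with $\rho|\nabla w|^2$ gives, with all integrals over $Q_\tau$,
\begin{multline}\label{test}
\int a|\nabla w|^2\,\nabla p\cdot\nabla\rho
=\int(f-\partial_t\pi)\rho|\nabla w|^2\\
-2\int a\rho\,\nabla p\cdot(\nabla^2w\,\nabla w)
-\int\rho\,\partial_t\rho\,|\nabla w|^2 .
\end{multline}
We integrate the last term by parts, first in $t$ and then in $x$:
\[
\int\rho\,\partial_t\rho\,|\nabla w|^2
=\frac12\Big[\|\rho\nabla w\|_{2,\Omega}^2\Big]_{t=0}^{t=\tau}
+\int\partial_tw\left(\rho^2\Delta w+2\rho\nabla\rho\cdot\nabla w\right).
\]
Every term on the right of \eqref{test} now carries a factor $\rho$,
and none contains $\partial_t\rho$. Put
$I=\big\||\nabla p||\nabla w|\big\|_{2,Q_\tau}$,
$G=\|\nabla w\|_{2,Q_\tau}$ and $N=N_\tau(w)$. By \eqref{L4} we have
$\int|f||\nabla w|^2\le cN^2$. Since $\nabla\rho=\nabla p-\nabla\pi$,
the Cauchy--Schwarz inequality yields
\[
c_1I^2-c_2LIG\le c\varepsilon\left(N^2+LG^2+NI+LNG\right).
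\]
By Young's inequality, $I^2\le c\varepsilon N^2+cL^2G^2$, with $c$
independent of $\varepsilon$. Choose $\varepsilon$ so that
$c\varepsilon\le\delta$.
\end{proof}

For the second estimate, write the equations in \eqref{P} as
\begin{equation}\label{sys}
\partial_tZ-\dv(A(u)\nabla Z)=F,\qquad
Z=\begin{pmatrix}u\\p\end{pmatrix},\quad
A=\begin{pmatrix}\varphi'&g\\0&d\end{pmatrix},
\end{equation}
where $F=(0,f)$. By (H1), $A$ is bounded and Lipschitz, and $A^{-1}$ is
bounded.

\begin{lemma}\label{stab}
Let $Z\in X^2$ and $\tilde Z\in V^2$ solve \eqref{sys} with arbitrary
right-hand sides $F,\tilde F\in L^2(Q_T)^2$ and the same initial value.
Then $Y=\tilde Z-Z$ satisfies
\[
\sup_{t\le T}\|Y(t)\|_{2,\Omega}+\|\nabla Y\|_{2,Q_T}
\le C\int_0^T\|\tilde F-F\|_{2,\Omega}\,dt,
\]
where $C$ depends only on $\Omega,c_1,c_2,c_3$ and
$\|\nabla Z\|_{4,Q_T}$.
\end{lemma}

\begin{proof}
We have
\[
\partial_tY-\dv(A(\tilde u)\nabla Y)
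=\dv\big((A(\tilde u)-A(u))\nabla Z\big)+\tilde F-F .
\]
With $\kappa=1+c_3^2/c_1^2$, (H1) gives
$\varphi'|\xi|^2+g\,\xi\cdot\eta+\kappa d|\eta|^2
\ge\frac{c_1}{2}(|\xi|^2+|\eta|^2)$.
Test with $(Y_1,\kappa Y_2)$ and put
$E=\|Y_1\|_{2,\Omega}^2+\kappa\|Y_2\|_{2,\Omega}^2$. By \eqref{lad},
the first term on the right contributes at most
\[
c\|\nabla Z\|_{4,\Omega}\|Y\|_{4,\Omega}\|\nabla Y\|_{2,\Omega}
\le c\|\nabla Z\|_{4,\Omega}\,E^{1/4}\|\nabla Y\|_{2,\Omega}^{3/2}.
\]
Hence
\[
E'+\frac{c_1}{2}\|\nabla Y\|_{2,\Omega}^2
\le c\|\nabla Z\|_{4,\Omega}^4E+c\|\tilde F-F\|_{2,\Omega}E^{1/2}.
\]
As $E(0)=0$, Gronwall's lemma bounds $\sup E+\|\nabla Y\|_{2,Q_T}^2$ by
$C(\sup E)^{1/2}\int_0^T\|\tilde F-F\|_{2,\Omega}\,dt$, and the claim
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
\emph{A state in $X^2$.} Fix $M$, and let $\|f\|_{2q_0,Q_T}\le M$.
Given $w\in X$, put $s=\varphi^{-1}(w)$, so that
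$|\nabla s|\le|\nabla w|/c_1\in L^4(Q_T)$. By Lemma~\ref{lin} we can
solve successively, and uniquely in $X$, the linear problems
\begin{equation}\label{S}
\begin{aligned}
\partial_tp-\dv(d(s)\nabla p)&=f, & p(0)&=p_0,\\
\frac{\partial_tv}{\varphi'(s)}-\Delta v&=\dv(g(s)\nabla p),
& v(0)&=\varphi(u_0).
\end{aligned}
\end{equation}
Write $S(w,f)=(v,p)$ and
$I=\big\||\nabla p||\nabla w|\big\|_{2,Q_\tau}$. Expanding the
divergences and using Lemma~\ref{lin} with $b=0$, we find
\[
N_\tau(p)\le c(1+I),\qquad N_\tau(v)\le c(1+N_\tau(p)+I).
\]
Lemma~\ref{key} therefore provides $B>0$, depending only on $M$ and the
data, such that
\[
N_\tau(v)^2+N_\tau(p)^2
\le B+\frac12N_\tau(w)^2+B\int_0^\tau N_t(w)^2\,dt .
\]
Let
\[
K=\{w\in X:\ N_\tau(w)^2\le2Be^{2B\tau}\text{ for all }\tau\in(0,T]\}.
\]
For $w\in K$ the right-hand side above is at most $2Be^{2B\tau}$, so
$v,p\in K$. The set $K$ is nonempty, closed, bounded and convex in the
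separable Hilbert space $X$. Hence it is compact and metrizable in the
weak topology.

The map $S$ is weakly continuous on
$K\times\{\|f\|_{2q_0,Q_T}\le M\}$. Indeed, let
$(w_n,f_n)\rightharpoonup(w,f)$. Every subsequence has a further one
along which $S(w_n,f_n)$ converges weakly in $X^2$ and, by Rellich's
theorem, $w_n\to w$ a.e. The coefficients $d(s_n)$, $g(s_n)$,
$1/\varphi'(s_n)$ then converge boundedly a.e. So the limit solves
\eqref{S} and equals $S(w,f)$.

By the Schauder--Tychonoff theorem, $w\mapsto v$ has a fixed point
$v\in K$. Then $u=\varphi^{-1}(v)$ and $p$ solve \eqref{P}. Moreover
$u\in X$, because $|\nabla^2u|\le c(|\nabla^2v|+|\nabla v|^2)$.

\smallskip
\emph{Uniqueness.} By Lemma~\ref{stab}, it suffices to check that
$u\in V$ for every admissible triple. For a.e.\ $t$ we have
$\partial_tu(t)\in L^1(\Omega)$ and
$u(t)\in W_1^2(\Omega)\subset H^1$, with zero trace. We may thus test
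the first equation with the truncation
$u_k=\max(-k,\min(u,k))\in H_0^1\cap L^\infty(\Omega)$. The primitive of
the truncation function that vanishes at $0$ lies between $0$ and
$r^2/2$, so integration in time gives
\[
c_1\|\nabla u_k\|_{2,Q_T}^2
\le\|u_0\|_{2,\Omega}^2+c\|\nabla p\|_{2,Q_T}^2 .
\]
Letting $k\to\infty$ we get $\nabla u\in L^2(Q_T)$, and then $u\in V$
by the equation.

\smallskip
\emph{A minimizer.} The control $f=0$ shows that $\inf J<\infty$. Along
a minimizing sequence $(u_n,p_n,f_n)$ we have $\|f_n\|_{2q_0,Q_T}\le M$
for some $M$, and $\partial_tf_n$ is bounded in $L^2(Q_T)$. Put
$v_n=\varphi(u_n)$. By the previous steps,
$(v_n,p_n)=S(v_n,f_n)\in K^2$. A subsequence of
$(v_n,p_n,f_n,\partial_tf_n)$ converges weakly to some
$(\bar v,\bar p,\bar f,\partial_t\bar f)$, and
$(\bar v,\bar p)=S(\bar v,\bar f)$ by weak continuity. So, with
$\bar u=\varphi^{-1}(\bar v)$, the triple $(\bar u,\bar p,\bar f)$ is
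admissible. By Rellich's theorem $u_n\to\bar u$ in $L^2(Q_T)$, and weak
lower semicontinuity of norms shows that the triple is optimal. The
listed properties follow from $\bar u,\bar p\in X$, \eqref{L4} and
$J(\bar u,\bar p,\bar f)<\infty$.
\end{proof}


\section{Regularity of Solutions}\label{sec4}

The remaining regularity comes from Lemma~\ref{stab} and the estimate
\eqref{ell} at fixed times.

\begin{theorem}\label{reg}
Assume (H1) and (H2). Every admissible triple $(u,p,f)$ of finite cost,
and in particular every optimal solution of $(P)$, satisfies
\begin{gather}
u,p\in W_2^{2,1}(Q_T)\cap W_4^{1,0}(Q_T),\label{r1}\\
\partial_tu,\partial_tp\in L^\infty(0,T;L^2(\Omega))\cap W_2^{1,0}(Q_T),
\label{r2}\\
u,p\in C^{1/4}(\bar Q_T)\subset C^{\alpha,\alpha/2}(\bar Q_T),
\quad\alpha=\tfrac14,\label{r3}\\
u,p\in W_{2q_0}^{2,1}(Q_T).\label{r4}
\end{gather}
\end{theorem}

\begin{proof}
Theorem~\ref{exist} and \eqref{L4} give \eqref{r1}. Extend $Z=(u,p)$
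and $F=(0,f)$ to $t<0$ by the constant values
\[
Z_0=(u_0,p_0),\qquad F_0=-\dv(A(u_0)\nabla Z_0)\in L^2(\Omega)^2 .
\]
For $0<h<T$, the translate $Z(\cdot-h)\in X^2$ solves \eqref{sys} with
right-hand side $F(\cdot-h)$ and initial value $Z_0$. Since
$f\in H^1(0,T;L^2(\Omega))$, splitting the integral at $t=h$ gives
\[
\frac1h\int_0^T\|F(t)-F(t-h)\|_{2,\Omega}\,dt
\le\|F_0\|_{2,\Omega}+\max_t\|f(t)\|_{2,\Omega}
+\int_0^T\|\partial_tf\|_{2,\Omega}\,dt .
\]
By Lemma~\ref{stab}, the quotients $(Z-Z(\cdot-h))/h$ are bounded in
$L^\infty(0,T;L^2(\Omega))$ and in $W_2^{1,0}(Q_T)$. Letting $h\to0$
proves \eqref{r2}.

From \eqref{r2} and \eqref{lad} we get $\partial_tZ\in L^4(Q_T)$. Thus
$Z$ lies in the Sobolev space $W_4^1(Q_T)$ of the three-dimensional
Lipschitz domain $Q_T$, and Morrey's embedding gives \eqref{r3}.

Likewise, \eqref{r1} and \eqref{r2} show that
$\nabla Z\in W_2^1(Q_T)\subset L^6(Q_T)$. Integrating
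$\partial_t|\nabla Z|^4$, we obtain
\[
\sup_t\|\nabla Z(t)\|_{4,\Omega}^4\le\|\nabla Z_0\|_{4,\Omega}^4
+4\|\nabla Z\|_{6,Q_T}^3\|\partial_t\nabla Z\|_{2,Q_T}<\infty .
\]
As $A^{-1}$ is bounded, \eqref{sys} implies
\begin{equation}\label{pt}
|\Delta Z|\le c\left(|\partial_tZ|+|f|+|\nabla Z|^2\right)
\quad\text{a.e. in }Q_T .
\end{equation}
The right-hand side lies in $L^\infty(0,T;L^2(\Omega))$. So
$Z\in L^\infty(0,T;H^2)$ by \eqref{ell}, and hence
$\nabla Z\in L^8(Q_T)$. Since $2q_0<4$, the right-hand side of
\eqref{pt} then lies in $L^{2q_0}(Q_T)$. A second use of \eqref{ell},
with $r=2q_0$, proves \eqref{r4}.
\end{proof}

\begin{remark}\label{hyp}
In the printed hypothesis (H1) of \cite{ST}, the bounds $c_1,c_2$ are
placed on $\varphi$ instead of $\varphi'$, and no bounds on $g,g'$ are
listed. The derivation of inequality (4.11) there uses both a positive
lower bound for $\varphi'$ and bounds for $g,g'$, so our (H1) records
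what that proof uses.

The printed hypothesis alone is not sufficient. Take $g=0$, $d=1$,
$p_0=P=0$, and a smooth $\varphi:\mathbb{R}\to[1,5]$ with bounded
derivatives such that $\varphi(r)=3-r$ for $|r|\le1$. Choose
$\psi\in H_0^1\setminus H^2$ with $|\psi|\le1$. Using the Dirichlet heat
semigroup, put $u(t)=e^{(T-t)\Delta}\psi$, $u_0=u(0)$ and $U=u$. Then
(H2) holds, and $(u,0,0)$ is admissible with cost $0$, hence optimal.
But $\partial_tu=-\Delta u$ is unbounded in $L^2(\Omega)$ as $t\to T$,
so \eqref{r2} fails.

If one adds to the printed hypothesis only that $\varphi'>0$, then
Theorem~\ref{reg} still applies to every admissible triple of finite
cost with bounded $u$. It suffices to modify $\varphi$ and $g$ outside
a compact interval containing the range of $u$.
\end{remark}


\begin{thebibliography}{99}

\bibitem{Am} H. Amann, Dynamic theory of quasilinear parabolic systems
III. Global existence, \emph{Math. Z.} 202 (1989), 219--250.

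\bibitem{Br} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert},
North-Holland, 1973.

\bibitem{GM} G. Gagneux and M. Madaune-Tort, \emph{Analyse
math\'ematique de mod\`eles non lin\'eaires de l'ing\'enierie
p\'etroli\`ere}, Springer, 1996.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{KS} H. Koch and V. A. Solonnikov, $L_p$-estimates of solutions
of the nonstationary Stokes problem, \emph{J. Math. Sci. (New York)}
106 (2001), 3042--3072.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and
N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic
Type}, Transl. Math. Monogr. 23, AMS, 1968.

\bibitem{LU} O. A. Ladyzhenskaya and N. N. Ural'tseva, \emph{Linear and
Quasilinear Elliptic Equations}, Academic Press, 1968.

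\bibitem{Le} D. Le, On the global existence of a class of strongly
coupled parabolic systems, arXiv:2105.08615.

\bibitem{LN} D. Le and T. T. Nguyen, Global existence for a class of
triangular parabolic systems on domains of arbitrary dimension,
\emph{Proc. Amer. Math. Soc.} 133 (2005), 1985--1992.

\bibitem{LS} H.-C. Lee and T. Shilkin, Analysis of optimal control
problems for the two-dimensional thermistor system, \emph{SIAM J.
Control Optim.} 44 (2005), 268--282.

\bibitem{Lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution
des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.

\bibitem{ST} M. R. Sidi Ammi and D. F. M. Torres, Existence and
regularity of optimal solution for a dead oil isotherm problem,
arXiv:math/0608378.

\bibitem{ST2} M. R. Sidi Ammi and D. F. M. Torres, Necessary optimality
conditions for a dead oil isotherm optimal control problem,
arXiv:math/0612376.

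\bibitem{Tan} Q.-J. Tan, The regularity of weak solutions for certain
$n$-dimensional strongly coupled parabolic systems, \emph{Adv.
Nonlinear Stud.} (2022), doi:10.1515/ans-2022-0015.

\end{thebibliography}

\end{document}
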